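# A SHORT PROOF OF A SADDLE POINT CRITERION FOR THE COMPLEX-VALUED NEURAL NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nitta's theorem says that duplicating a hidden neuron at a critical point of a complex-valued neural network produces a line of saddle points. Under the non-vanishing condition implicit in the original proof, the theorem is obtained here from a first-order expansion along one explicit curve. The condition cannot be dropped, but for the square error and networks without a removable neuron it holds for almost all sufficiently large training sets.

## 1. INTRODUCTION

A network with $H$ hidden neurons can imitate one with $H-1$ by letting two identical neurons share an output weight. Fukumizu and Amari [4] showed that, in the real-valued case, a critical point of the smaller network thereby yields a line of critical points, which may contain local minima. Ding, Li and Sun [2] have refined this classification for a real scalar output. Nitta [6, Theorem 4] stated that in the complex-valued case the whole line consists of saddle points. (He returned to the subject in [7], whose text was not available for comparison.)

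Two routes to this conclusion are known to us. Nitta computes the gradient with Wirtinger derivatives, places the line in a plane of constant error, and applies a saddle point lemma from [4]. He needs the gradient to be nonzero off the line, and asserts without proof that this holds "generally". Fukumizu et al. [5, Lemma 4 and Theorem 5] treat networks with several real outputs. They change coordinates, compute the Hessian in blocks, and examine the signs of its eigenvalues. Petzka and Sminchisescu [8] make a related computation for deep networks.

In this paper, we write down a curve through the critical point along which the error changes by $|a|^2t^3+o(t^3)$. If a certain linear map $A$ is nonzero, we can take $a\ne0$, and the point is a saddle (Theorem 2). This covers every case in which Nitta's assertion about the gradient is true, for any differentiable loss and any training data, and uses neither a saddle point lemma nor a Hessian. Read with no condition at all, the statement in [6] is false: the line can contain non-global local minima (Proposition 1). As a supplement, we justify the word "generally" for the square error, for networks without a removable neuron and almost all sufficiently large training sets (Theorem 3).

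## 2. THE COMPLEX-VALUED NEURAL NETWORK

This section recalls the model of [6]. There are $L$ inputs, $H\ge2$ hidden neurons and one linear output neuron. With $\varphi_C(z)=\tanh(Re[z])+i\tanh(Im[z])$, the network computes

$$f^{(H)}(\boldsymbol x;\boldsymbol\theta)=\nu_0+\sum_{j=1}^H\nu_j\varphi_C(\boldsymbol w_j^T\boldsymbol x),\qquad \nu_j\in\boldsymbol C,\quad \boldsymbol w_j,\boldsymbol x\in\boldsymbol C^L. \tag{1}$$

Its error on the training data $(\boldsymbol x^{(n)},y^{(n)})\in\boldsymbol C^L\times\boldsymbol C$, $1\le n\le N$, is

$$E_H(\boldsymbol\theta)=\sum_{n=1}^N l\big(y^{(n)},f^{(H)}(\boldsymbol x^{(n)};\boldsymbol\theta)\big). \tag{2}$$

All derivatives are taken with respect to real and imaginary parts. The real-valued loss $l(y,z)$ is assumed only to be differentiable in $z$ in this sense. The *square error* is the case $l(y,z)=|y-z|^2/2$.

A *critical point* is a zero of the gradient of the error. A *saddle point* is a critical point every neighborhood of which contains both larger and smaller values of the error.

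## 3. CRITICAL POINTS OF THE COMPLEX-VALUED NEURAL NETWORK

This section proves the saddle point theorem (Sections 3.1–3.3) and then examines its hypothesis (Section 3.4).

### 3.1. Duplication of a hidden neuron

Fix a parameter $\boldsymbol\theta_*$ of the smaller network, indexed so that

$$f^{(H-1)}(\boldsymbol x;\boldsymbol\theta_*)=\xi_0+\sum_{j=2}^H\xi_j\varphi_C(\boldsymbol u_j^T\boldsymbol x). \tag{3}$$

**Definition 1** *For $\lambda\in\boldsymbol C$, let $\gamma_\lambda(\boldsymbol\theta_*)$ be the parameter of the larger network with*

$$\nu_1=\lambda\xi_2,\qquad \nu_2=(1-\lambda)\xi_2,\qquad \boldsymbol w_1=\boldsymbol w_2=\boldsymbol u_2, \tag{4}$$

*and with $\nu_0=\xi_0$ and $(\nu_j,\boldsymbol w_j)=(\xi_j,\boldsymbol u_j)$ for $j\ge3$.*

The parameters $\boldsymbol\theta_*$ and $\gamma_\lambda(\boldsymbol\theta_*)$ give the same output $z_n$ on $\boldsymbol x^{(n)}$. Let $r_n$ be the value of $\partial l/\partial Re[z]+i\,\partial l/\partial Im[z]$ at $(y^{(n)},z_n)$. For the square error, $r_n=z_n-y^{(n)}$. By differentiability, if the outputs move from $z_n$ to $z_n+\delta_n$, the error changes by

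$$Re\Big[\sum_n\overline{r_n}\,\delta_n\Big]+o\big(\max_n|\delta_n|\big). \tag{5}$$

**Definition 2** *For $\boldsymbol v\in\boldsymbol C^L$, with $s$ a real variable, put*

$$d_n(\boldsymbol v)=\frac{d}{ds}\varphi_C\big((\boldsymbol u_2+s\boldsymbol v)^T\boldsymbol x^{(n)}\big)\Big|_{s=0},\qquad A(\boldsymbol v)=\sum_n\overline{r_n}\,d_n(\boldsymbol v). \tag{6}$$

*We write $A\ne0$ if $A(\boldsymbol v)\neq0$ for some $\boldsymbol v$.*

### 3.2. Critical points

The following fact from [4, 6] is reproved for completeness.

**Theorem 1** *If $\boldsymbol\theta_*$ is a critical point of $E_{H-1}$ and $\lambda$ is real, then $\gamma_\lambda(\boldsymbol\theta_*)$ is a critical point of $E_H$.*

*Proof.* Each partial derivative of $f^{(H)}$ at $\gamma_\lambda(\boldsymbol\theta_*)$ is $1$, $\lambda$ or $1-\lambda$ times a partial derivative of $f^{(H-1)}$ at $\boldsymbol\theta_*$. These factors are real, so by eqn (5) the same relation holds between the partial derivatives of $E_H$ and $E_{H-1}$. (Q.E.D.)

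### 3.3. Saddle points

**Theorem 2** *If $\boldsymbol\theta_*$ is a critical point of $E_{H-1}$ with $A\ne0$, then $\gamma_\lambda(\boldsymbol\theta_*)$ is a saddle point of $E_H$ for every real $\lambda$.*

*Proof.* Choose $\boldsymbol v$ with $a=A(\boldsymbol v)\ne0$. For real $t$, let $\boldsymbol\theta(t)$ agree with $\gamma_\lambda(\boldsymbol\theta_*)$ except that

$$\begin{aligned}
\nu_1&=\lambda\xi_2+t\bar a, & \boldsymbol w_1&=\boldsymbol u_2+(1-\lambda)t^2\boldsymbol v,\\
\nu_2&=(1-\lambda)\xi_2-t\bar a,\qquad & \boldsymbol w_2&=\boldsymbol u_2-\lambda t^2\boldsymbol v.
\end{aligned} \tag{7}$$

Since $\nu_1+\nu_2=\xi_2$, expanding the smooth function $\varphi_C$ to first order shows that the $n$-th output moves by

$$\delta_n=\big((1-\lambda)\nu_1-\lambda\nu_2\big)\,t^2d_n(\boldsymbol v)+O(t^4)=\bar a\,t^3d_n(\boldsymbol v)+O(t^4).$$

Eqn (5) therefore gives

$$E_H(\boldsymbol\theta(t))-E_H(\boldsymbol\theta(0))=|a|^2t^3+o(t^3), \tag{8}$$

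which changes sign at $t=0$. (Q.E.D.)

The hypothesis adds nothing to what the proof in [6] uses. That proof requires $\partial E_H/\partial Re[\boldsymbol w_1]\ne\boldsymbol 0$ at $\gamma_\mu(\boldsymbol\theta_*)$ for non-real $\mu$. By eqn (5), the derivative of $E_H$ at that point, when $\boldsymbol w_1$ moves in the direction $\boldsymbol v$, is $Re[\mu\xi_2A(\boldsymbol v)]$. So if the requirement is met for even one $\mu$, then $A\ne0$.

The two directions combined in eqn (7) come from the coordinates of [4, 5], and $A$ is the complex form of the Hessian block $F$ in [5]. The simplification lies in giving these directions the unequal scales $t$ and $t^2$. The curvature of $\varphi_C$ then falls into the remainder. Unlike [5, Theorem 5], we need no second derivative of the loss, no minimality of $\boldsymbol\theta_*$, no case distinction on eigenvalues, and no exclusion of $\lambda=0,1$.

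### 3.4. The non-vanishing condition

This section is not used in the proofs above. Criticality with respect to $\boldsymbol u_2$ says that $Re[\xi_2A]=0$. In a real-valued network with $\xi_2\ne0$ this forces $A=0$, whereas here it says nothing about $Im[\xi_2A]$. The imaginary part can nevertheless vanish, and then the conclusion of Theorem 2 can fail.

The example below uses the positive definite case of [4], with the residuals chosen before the targets as in [1].

**Proposition 1** *For $L=1$, $H=2$ and the square error, there are training data with four distinct inputs, and a critical point $\boldsymbol\theta_*$ of $E_1$ realizing a nonconstant function, such that $\gamma_\lambda(\boldsymbol\theta_*)$ is a non-global local minimum of $E_2$ for all $0<\lambda<1$.*

*Proof.* Take the inputs $0,1,2,3$ and $(r_1,\dots,r_4)=(-2,9,-16,9)$. For real $s$ and $T=\tanh s$, the addition formula gives

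$$g(s):=\sum_nr_n\tanh(sx^{(n)})=\frac{4T(3T^2-1)^2}{(1+T^2)(1+3T^2)}. \tag{9}$$

Thus $g\ge0$ on $(0,\infty)$, and its only zero there is $b=\tanh^{-1}(1/\sqrt3)$. Let $\xi_0=0$, $\xi_2=1-i$ and $u_2=(1+i)b$, so that $z_n=2\tanh(bx^{(n)})$. Set $y^{(n)}=z_n-r_n$.

We have $\sum r_n=0$ and $\sum r_nz_n=2g(b)=0$. Expanding the squares, a network of any width with outputs $f_n$ therefore has error

$$211+\sum_{j\ge1}\Big(Re[\nu_j]\,g(Re[w_j])-Im[\nu_j]\,g(Im[w_j])\Big)+\frac12\sum_n|f_n-z_n|^2. \tag{10}$$

This equals $211$ at $\boldsymbol\theta_*$ and at $\gamma_\lambda(\boldsymbol\theta_*)$. For $0<\lambda<1$, the numbers $Re[\nu_j]$, $-Im[\nu_j]$, $Re[w_j]$ and $Im[w_j]$ are positive near either point, so both points are local minima. On the other hand, adding to $\boldsymbol\theta_*$ a neuron with $w_1=2b$ and $\nu_1=-\varepsilon$ gives the error $211-\varepsilon g(2b)+O(\varepsilon^2)$, which is below $211$ for small $\varepsilon>0$. (Q.E.D.)

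Next, we show that such behavior is exceptional when $N$ is large. Let $P=2(L+1)(H-1)+2$ be the number of real parameters of the smaller network.

**Definition 3** *Let $U\subset\boldsymbol R^P$ be the open set of parameters with $\xi_j\ne0$ and $\boldsymbol u_j\ne\boldsymbol 0$ for all $j\ge2$, and $\boldsymbol u_j\notin\{\pm\boldsymbol u_k,\pm i\boldsymbol u_k\}$ for $j\ne k$.*

Outside $U$ a neuron can be removed without changing the function, because $\varphi_C(0)=0$ and $\varphi_C(iz)=i\varphi_C(z)$. Such parameters are also excluded in [6].

**Theorem 3** *Let $l$ be the square error and $N>2P$. For Lebesgue almost all training data in $(\boldsymbol C^L\times\boldsymbol C)^N$, every critical point $\boldsymbol\theta_*\in U$ of $E_{H-1}$ has $A\ne0$. For these data and points, $\gamma_\lambda(\boldsymbol\theta_*)$ is thus a saddle point for every real $\lambda$.*

*Proof.* Step 1 is a classical argument with poles (cf. [3]), and Step 2 is a form of Sontag's dimension count [9]. We use twice that a smooth image in $\boldsymbol R^m$ of a manifold of dimension less than $m$ has measure zero.

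Let $\psi_1,\dots,\psi_P$ be the partial derivatives of $f^{(H-1)}(\boldsymbol x;\boldsymbol\theta)$ in its real parameters, and let $\psi_0=i\,\partial f^{(H-1)}/\partial Re[u_{21}]$. For $\boldsymbol\theta\in U$ and a unit vector $\boldsymbol\kappa\in\boldsymbol R^{P+1}$, put $h(\boldsymbol x)=\sum_{k=0}^P\kappa_k\psi_k(\boldsymbol x;\boldsymbol\theta)$.

*Step 1: $h$ is not identically zero.* Group $\kappa_1,\dots,\kappa_P$ into increments $c_j\in\boldsymbol C$ of $\xi_j$ and $\boldsymbol v_j\in\boldsymbol C^L$ of $\boldsymbol u_j$. Write $\boldsymbol u_j^T\boldsymbol x=\alpha_j+i\beta_j$. For real $t$,

$$\begin{aligned}h(t\boldsymbol x)=c_0+\sum_{j=2}^H\Big[&c_j(\tanh\alpha_jt+i\tanh\beta_jt)\\&+\xi_jt\,(p_j\,\mathrm{sech}^2\alpha_jt+iq_j\,\mathrm{sech}^2\beta_jt)\Big].\end{aligned} \tag{11}$$

Here $p_j=Re[\boldsymbol v_j^T\boldsymbol x]$ and $q_j=Im[\boldsymbol v_j^T\boldsymbol x]$, except that $p_2$ and $q_2$ have the extra terms $i\kappa_0Re[x_1]$ and $i\kappa_0Im[x_1]$, respectively.

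Since $\boldsymbol\theta\in U$, the real linear forms $\alpha_j,\beta_j$ in $\boldsymbol x$ are nonzero and no two agree up to sign. Their absolute values are therefore positive and distinct on a dense set of $\boldsymbol x$.

The functions $1$, $\tanh st$ and $t\,\mathrm{sech}^2st$ ($s>0$) of $t$ are linearly independent over $\boldsymbol C$. Indeed, continue a finite relation to complex $t$. Only the two terms with the largest $s$ can be singular at $t=i\pi/(2s)$, and their poles have different orders. Their coefficients vanish, and we repeat.

Hence $h\equiv0$ would force all $c_j=0$, and all $p_j=0$ on a dense set of $\boldsymbol x$. The real parts of the $p_j$ give $\boldsymbol v_j=\boldsymbol 0$, and the imaginary part of $p_2$ gives $\kappa_0=0$. This contradicts $|\boldsymbol\kappa|=1$.

*Step 2: for almost all inputs, no such $h$ vanishes at all $N$ of them.* Suppose that $h(\boldsymbol x^{(n)})=0$ for every $n$. As $h$ is real analytic and nonzero, each zero has finite order. So for each $n$ there is a function $G_n$, the real or imaginary part of an $\boldsymbol x$-derivative of $h$ of order $\ge0$, with

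$$G_n(\boldsymbol x^{(n)};\boldsymbol\theta,\boldsymbol\kappa)=0,\qquad\nabla_{\boldsymbol x}G_n(\boldsymbol x^{(n)};\boldsymbol\theta,\boldsymbol\kappa)\ne\boldsymbol 0. \tag{12}$$

The $n$-th condition involves no other input. For each of the countably many choices of $(G_1,\dots,G_N)$, these conditions thus define a manifold of dimension $2LN+2P-N<2LN$ in the variables $(\boldsymbol x^{(1)},\dots,\boldsymbol x^{(N)},\boldsymbol\theta,\boldsymbol\kappa)$. Its projection to the inputs has measure zero.

*Step 3: the targets.* Fix inputs as in Step 2. A critical point $\boldsymbol\theta\in U$ with $A=0$ satisfies

$$Re\Big[\sum_n\overline{\big(f^{(H-1)}(\boldsymbol x^{(n)};\boldsymbol\theta)-y^{(n)}\big)}\;\psi_k(\boldsymbol x^{(n)};\boldsymbol\theta)\Big]=0\qquad(0\le k\le P). \tag{13}$$

For $k\ge1$ this is criticality. For $k=0$ the left side is $Re[i\xi_2A(\boldsymbol e_1)]$, where $\boldsymbol e_1=(1,0,\dots,0)^T$.

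The gradients of these $P+1$ equations in the targets are the vectors $-(\psi_k(\boldsymbol x^{(n)};\boldsymbol\theta))_n\in\boldsymbol C^N$, which are independent over $\boldsymbol R$ by Step 2. The solutions therefore form a manifold of dimension $2N-1$ in $U\times\boldsymbol C^N$, whose projection to the targets has measure zero.

Finally, the set of training data for which eqn (13) has a solution in $U$ is $\sigma$-compact, hence measurable. By Fubini's theorem it has measure zero. The last assertion follows from Theorem 2. (Q.E.D.)

## 4. CONCLUSIONS

Under the condition $A\ne0$, which the original argument also requires, Nitta's saddle point theorem was reduced to the expansion (8). Without the condition, duplication can produce non-global local minima. For the square error and $N>2P$, almost all training data satisfy the condition at every critical point without a removable neuron. Whether the condition is typical for smaller samples or other losses is not decided here.
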